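# Hierarchical Overlapping Clustering with Few Memberships: Cost, Dimension and Distortion

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost function of Pan, Chen, Long and Fan for hierarchical overlapping clustering lets a vertex join several clusters. We ask how much each additional membership is worth, and show that $r$ memberships absorb $\Theta(r^2)$ dimensions of the data. On the $d$-dimensional grid with $n$ vertices, the optimal cost per edge is $n^{1-\Theta(r^2)/d}$ until it becomes bounded, which happens at $r=\Theta(\sqrt d)$. Classical covering methods need $d+1$ memberships. Our algorithm is based on projective planes, and it gives a constant-factor approximation on all unit-ball graphs in $\mathbb R^d$ once $r\ge(2+o(1))\sqrt d$. Our lower bound rests on a robust waist inequality and holds for all heights and belonging factors. Finally, we prove that the quadratic gain is confined to a single scale: a hierarchy that preserves all distances up to a constant factor needs exactly $d+1$ memberships.

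## 1. Introduction

Hierarchical overlapping clustering (HOC) replaces the cluster tree by a directed acyclic graph. Pan et al. (2025) extended the cost function of Dasgupta (2016) to this setting by charging each edge an average size of its minimal common ancestors. Without a constraint the optimum is trivial, because every edge can be its own cluster. They therefore bound the width of the whole clustering.

Width does not measure overlap, since a tree with no overlap may have width $n/2$. We apply the same bound to the clusters that contain one vertex. An HOC graph has *overlap* at most $r$ if no vertex lies in more than $r$ pairwise incomparable clusters. Overlap one is exactly Dasgupta's problem. How fast does the optimal cost fall as $r$ grows?

For $d$-dimensional data, dimension theory suggests an answer. If every small ball must fit into a cluster of bounded size, Lebesgue's covering theorem forces $d+1$ memberships, so each membership should absorb one dimension. However, the HOC cost only asks that the two ends of each *edge* share a cluster. This difference changes the answer from linear to quadratic. We prove three results, with $d$ and $r$ fixed as $n\to\infty$.

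(1) **Algorithm.** Overlap $r$ suffices to put every edge into a cluster of bounded diameter in dimension up to $(1/4-o(1))r^2$ (Theorem 3.1). This gives a constant-factor approximation on unit-ball graphs of any density. Overlap two already gives bounded cost per edge on bounded-degree graphs that exclude a minor.

(2) **Lower bound.** The quadratic rate is optimal (Theorem 4.1). On the $d$-dimensional grid, the optimal cost per edge is
$$\Omega\big(n^{1-(2r^2-2r+1)/d}\big)\qquad\text{and}\qquad O\big(1+n^{1-(1/4-o(1))r^2/d}\big),$$
where $o(1)$ tends to zero with growing $r$. So the least overlap that gives bounded cost per edge lies between $\sqrt{d/2}$ and $(2+o(1))\sqrt d$.

(3) **All scales at once.** Suppose every pair of grid points must share a cluster whose diameter is at most a constant times their distance. Then the least possible overlap is exactly $d+1$ (Theorem 4.2).

### 1.1. Related work

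**Hierarchical and overlapping clustering.** Pan et al. (2025) gave a constant-factor approximation for the dual of their bounded-width problem, and named other constraints on HOC graphs as a direction for study. Gama et al. (2018) built nested coverings from cut metrics. We know of no earlier bounds on the HOC cost in terms of the number of memberships.

**Covers and dimension.** Sparse covers (Awerbuch & Peleg, 1990) and asymptotic dimension (Bell & Dranishnikov, 2008) require whole balls to lie in clusters. Karasev (2013) and Matdinov (2013) showed that if a cube of side $M$ is divided into parts of which at most $\kappa\le d$ meet at a point, then some part has volume $\Omega(M^{d-\kappa+1})$. We extend Karasev's proof, which follows Gromov (2010), to tolerate exceptional points. The anti-chain condition appears in Nagata's (1963) characterization of dimension by the rank of an open base.

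**Tree covers.** Tree covers also impose a condition on pairs only. Chan (1998) introduced the shifted quadtrees that we use for the upper bound in Theorem 4.2. Bikeev et al. (2025) proved a lower bound of $(d+1)/2$ trees under a stronger neighborhood condition, and also considered covering only adjacent grid points. Two recent preprints (arXiv:2612.47602; arXiv:2612.50895) settle the number of trees needed for constant stretch in $\mathbb R^d$ at $d$. Theorem 4.2 is a statement of the same kind, but an HOC graph of overlap $r$ need not be a union of $r$ trees.

**Projective planes.** Lines of a plane are a standard source of small intersecting sets, both in quorum systems (Maekawa, 1985) and in edge partitioning (Kruglov et al., 2023; Yakunin et al., 2025). There the number of memberships is the square root of the total number of parts. In our setting the number of clusters grows with $n$, and the square root applies to the dimension.

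## 2. An overlap constraint for HOC

**Preliminaries.** Let $G=(V,E,w)$ be a weighted graph with $n$ vertices and total weight $w(E)$. Following Pan et al. (2025), an *HOC graph* $D$ is a directed acyclic graph whose sources (leaves) are the vertices of $G$, which has one sink (the root), and in which the parents of every node are pairwise incomparable. Here $X\le Y$ means that $Y$ is reachable from $X$. We then call $Y$ an ancestor of $X$, allowing $Y=X$.

Let $V(X)$ be the set of leaves below $X$. By the size and diameter of $X$ we mean those of $V(X)$. Let $M_{uv}$ be the set of minimal common ancestors (MCAs) of $u$ and $v$. The cost of $D$ is
$$H^D(G)=\sum_{uv\in E}w(u,v)\,\mathrm{cost}_D(u,v),\qquad \mathrm{cost}_D(u,v)=\sum_{X\in M_{uv}}\beta^X_{(u,v)}\,|V(X)|.$$
The belonging factors $\beta^X_{(u,v)}$ form a probability distribution on $M_{uv}$. We use nothing else about them, so our results hold for every rule of assigning them.

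**Definition 2.1** (overlap). The overlap of $D$ is the largest size of an anti-chain among the ancestors of a single leaf. We write $\mathrm{OPT}_r(G)$ for the infimum of $H^D(G)$ over all $D$ of overlap at most $r$.

The parents of a node are ancestors of any leaf below it. Hence $D$ has overlap one exactly when it is a tree. The next two properties translate between HOC graphs and label sets.

*Property* 2.2 (From clusters to labels). Let $D$ have overlap at most $r$, and let $\mathcal F$ be a set of nodes that includes all leaves. Let $L(v)$ consist of the maximal elements of $\mathcal F$ that are ancestors of $v$. Then $1\le|L(v)|\le r$. If $u$ and $v$ have a common ancestor in $\mathcal F$, then $L(u)\cap L(v)\ne\emptyset$.

Indeed, the maximal elements form an anti-chain, and every member of $\mathcal F$ lies below one of them.

*Property* 2.3 (From labels to clusters). Suppose each vertex has between $1$ and $r$ labels, and adjacent vertices share a label. Create one child of the root per label used, and attach each vertex to its labels. The result has overlap at most $r$, and every MCA of an edge is a label.

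**Definition 2.4** (bounded coloring). In a colored metric space, an *$R$-component* is a maximal monochromatic set connected by steps of length at most $R$. An *$(R,S)$-coloring* is a coloring whose $R$-components have diameter at most $S$.

A class of spaces has *asymptotic dimension* at most $d$ if for every $R$ there is an $S$ such that every member has an $(R,S)$-coloring with $d+1$ colors.

We use the $\ell_\infty$ metric on $\mathbb R^d$ unless stated otherwise. It has an $(R,dR)$-coloring with $d+1$ colors: give $x$ a color $i\in\{0,\dots,d\}$ such that $\lfloor x_j/R\rfloor\not\equiv i\pmod{d+1}$ for all $j$.

## 3. An algorithm for bounded overlap

Define
$$g(r)=\max\Big\{2r-2,\ \max_{q\text{ prime}}q(r-1-q)\Big\}.$$
By the prime number theorem, $g(r)=(1/4-o(1))r^2$.

**Theorem 3.1.** *Let $d\le g(r)$. There is an $R=R(r,d)$ with the following property. Suppose $V$ carries a metric in which all edges have length at most $1$, and an $(R,S)$-coloring of $V$ with $d+1$ colors is given. Then one can compute in polynomial time an HOC graph of overlap at most $r$ in which every MCA of every edge has diameter at most $S+R$.*

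Let $\Delta_i(v)$ be the distance from $v$ to the vertices of color $i$, or $\infty$ if there are none. Let $K_i(v)$ be the $R$-component of a nearest such vertex. If $R=2A+1$, the triangle inequality gives
$$uv\in E\ \text{ and }\ \Delta_i(u),\Delta_i(v)\le A\quad\Longrightarrow\quad K_i(u)=K_i(v).\tag{1}$$
We treat the two terms of $g(r)$ in turn.

### 3.1. A majority rule for $d\le 2r-2$

Take $A=1$. Each vertex $v$ selects its own color. It then selects other colors $i$ with $\Delta_i(v)\le1$ until it has $r$ colors or none remain. Its labels are the components $K_i(v)$ of the selected colors.

Consider an edge. If one end selected all its available colors, then it selected the color of the other end. Otherwise both ends selected $r$ out of at most $2r-1$ colors. Either way they share a color, and hence a label by (1). Every cluster has diameter at most $S+2$, so Property 2.3 proves this case.

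### 3.2. A projective-plane rule for $d\le q(r-1-q)$

Let $P$ be the point set of a projective plane of order $q$. There are $q^2+q+1$ points and equally many lines. Each point is on $q+1$ lines, and any two lines meet.

We run one perturbed nearest-color rule for every $p\in P$. A vertex follows the rules on one line, and keeps all nearly tied outcomes. The key fact is that all the rules together produce at most $d$ extra outcomes.

Choose offsets $a_{p,i}=(2d+3)2^{e(p,i)}$, with distinct nonnegative integers $e(p,i)$ for $p\in P$ and $0\le i\le d$. Put $A=2+\max a_{p,i}$ and $R=2A+1$.

---
**Algorithm 1** Labels from a projective plane

**Input:** a metric on $V$, an $(R,S)$-coloring with $d+1$ colors, the plane $P$
**Output:** an HOC graph

1. For all $v,p,i$, set $\mathrm{score}_{p,i}(v)=\Delta_i(v)+a_{p,i}$.
2. Call $(p,i)$ a *candidate* of $v$ if $\mathrm{score}_{p,i}(v)\le2+\min_j\mathrm{score}_{p,j}(v)$.
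3. For each $v$, choose a line whose points carry the fewest candidates of $v$.
4. Give $v$ the label $(p,K_i(v))$ for each candidate $(p,i)$ with $p$ on that line.
5. Return the HOC graph of Property 2.3.

---

The next lemma is a discrete form of a general-position argument for tropical hyperplanes (Develin & Sturmfels, 2004).

**Lemma 3.2.** *Every vertex has at most $|P|+d$ candidates.*

*Proof.* View the candidates of $v$ as the edges of a bipartite graph between points and colors. Suppose it has a cycle $i_0,p_1,i_1,\dots,p_t,i_t=i_0$, where necessarily $t\le d+1$. For each $j$, the scores of $(p_j,i_j)$ and $(p_j,i_{j-1})$ differ by at most $2$. When we sum these differences, the distances cancel, so
$$\Big|\sum_{j=1}^t\big(a_{p_j,i_j}-a_{p_j,i_{j-1}}\big)\Big|\le2d+2.$$
A signed sum of distinct powers of two is nonzero, so the left side is at least $2d+3$. This contradiction shows that the graph is a forest on $|P|+d+1$ nodes. $\square$

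*Proof of Theorem 3.1, remaining case.* Averaging over lines, the number of labels of $v$ is at most
$$\frac{q+1}{|P|}\,(|P|+d)\le q+1+\frac dq\le r.$$
The color of $v$ itself is at distance zero, so every candidate $(p,i)$ has $\Delta_i(v)\le A$. The cluster with label $(p,K)$ therefore lies within distance $A$ of $K$, and has diameter at most $S+R$.

Let $uv\in E$. The lines chosen by $u$ and $v$ share a point $p$. Let $i$ minimize $\mathrm{score}_{p,i}(u)$. Scores change by at most $1$ along an edge, so $(p,i)$ is a candidate of both ends. By (1), they share a label. $\square$

We prove two consequences in Appendix A.

**Corollary 3.3.** *For graphs of bounded (unweighted) degree that exclude a fixed minor, $\mathrm{OPT}_2(G)=O(w(E))$ for all edge weights.*

**Corollary 3.4.** *Let $V\subset\mathbb R^d$ be finite, and join points at Euclidean distance at most $1$ by edges of weight $1$. If $d\le g(r)$, then $\mathrm{OPT}_r(G)=\Theta(\sum_v\deg(v)^2)$, and Theorem 3.1 yields a constant-factor approximation. The constants depend only on $d$ and $r$.*

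## 4. Lower bounds

Let $\Gamma$ be the grid on $\{1,\dots,m\}^d$, with unit-weight edges between points at $\ell_\infty$ distance $1$. It has $n=m^d$ vertices and $\Theta(n)$ edges. Implicit constants depend on $d$ and $r$.

### 4.1. The optimal cost of the grid

**Theorem 4.1.** *Let $\kappa=r^2-r+1$.*

*(a) Some HOC graph of overlap at most $r$ gives every edge of $\Gamma$ cost $O(1+n^{1-g(r)/d})$.*

*(b) The ratio $\mathrm{OPT}_r(\Gamma)/|E|$ is $\Omega(n^{1-(2\kappa-1)/d})$ if $d>2\kappa-1$, and $\Omega(\log n)$ if $d=2\kappa-1$.*

*(c) If $d\ge\kappa$, every HOC graph of overlap at most $r$ gives some edge cost $\Omega(n^{1-(\kappa-1)/d})$.*

For $r=2$ and $d\ge2$, parts (a) and (c) determine the best possible maximum edge cost to be $\Theta(n^{1-2/d})$. In the plane, a second membership lowers the average cost from $\Omega(\sqrt n)$ to $O(1)$.

The lower bounds work as follows. Where all edges are cheap, the label sets at the corners of a unit cube intersect pairwise. Some label then has local popularity at least $r/\kappa$, while all popularities sum to at most $r$. So if each point keeps only its most popular label, at most $\kappa$ labels meet. A waist inequality shows that this must fail in many places when all clusters are small. The full proof is in Appendix B.

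### 4.2. All scales at once

The clusterings of Section 3 serve edges of one length. One might hope to stack them into a hierarchy that serves all lengths with overlap $O(\sqrt d)$. This is impossible.

Say that $D$ has *distortion* at most $C$ if every two leaves $u,v$ have a common ancestor of diameter at most $C\cdot\mathrm{dist}(u,v)$.

**Theorem 4.2.** *The grids $\{1,\dots,m\}^d$ admit HOC graphs of overlap at most $r$ and distortion bounded independently of $m$ if and only if $r\ge d+1$.*

Small clusters must straddle the boundary of a large one, and are therefore incomparable with it. We follow the zone where two sides are close. Each time its dimension drops, one fixed side spends a membership. The full proof is in Appendix C.

## 5. Conclusions and future work

**Conclusions.** Under the HOC cost, $r$ memberships absorb $\Theta(r^2)$ dimensions. Serving one scale of $d$-dimensional data takes $\Theta(\sqrt d)$ memberships, and serving all scales with bounded distortion takes exactly $d+1$.

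**Future work.** We have not determined the coefficient of $r^2$ in the exponent, which our bounds place between $1/4$ and $2$. Our hidden constants grow rapidly with $d$, so Algorithm 1 is not yet practical. Theorem 4.2 concerns cluster diameters, and we do not know whether its analogue for cluster sizes holds.

## A. Supplements to the algorithm

### A.1. Proof of Corollary 3.3

Bonamy et al. (2024) proved that the graphs excluding a fixed minor, with their unweighted shortest-path metrics, have asymptotic dimension at most $2$. Apply Theorem 3.1 with $d=r=2$. When degrees are bounded, sets of bounded diameter have bounded size. $\square$

### A.2. Proof of Corollary 3.4

For the lower bound, apply Property 2.2 to the nodes of size at most $s$. An edge of cost at most $s$ has an MCA of size at most $s$, so at most $rs$ such edges meet a vertex $v$. The $i$-th cheapest edge at $v$ therefore costs at least $i/r$. Summing gives $H^D(G)\ge\frac1{4r}\sum_v\deg(v)^2$.

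For the upper bound, attach the isolated vertices to the root. Apply Theorem 3.1 to the rest, using the coloring of $\mathbb R^d$ from Section 2. Tile space by cubes of side $1/\sqrt d$, and let $n_Q$ count the non-isolated vertices in cube $Q$. They form a clique.

All MCAs of edges have bounded diameter. So the cost is at most $\sum n_Qn_{Q'}n_{Q''}$, summed over triples of cubes within a bounded distance of each other. By the AM–GM inequality this is $O(\sum_Qn_Q^3)$. Finally, $\sum_Q n_Q^3\le4\sum_v\deg(v)^2$. $\square$

## B. Supplements to the cost bounds

### B.1. A robust waist inequality

**Lemma B.1.** *For every $d$ there is a $c>0$ such that the following holds for $1\le\kappa\le d$ and $M\ge2$. Give each point of $\{1,\dots,M\}^d$ one label, using each label at most $s\le cM^{d-\kappa+1}$ times. Call a unit cube rich if its corners carry more than $\kappa$ labels. Then at least $cM^{d-\kappa}$ unit cubes are rich.*

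*Proof.* We use cochains modulo $2$ on the cubical complex of the grid. Let $\delta$ be the coboundary and $\|z\|$ the size of the support of $z$. Let $B$ be the number of rich cubes.

**Step 1: contraction.** Fix a grid point $p$. Write a cell as $\sigma=\sigma_1\times\dots\times\sigma_d$, where each factor is a point or a unit interval. Define
$$K_p\sigma=\sum_{i:\ \sigma_1,\dots,\sigma_i\text{ are points}}\{p_1\}\times\dots\times\{p_{i-1}\}\times[\sigma_i,p_i]\times\sigma_{i+1}\times\dots\times\sigma_d,$$
where $[\sigma_i,p_i]$ is the sum of the unit intervals between these two points.

In one dimension, $\partial K_p+K_p\partial=\mathrm{id}+\pi$, where $\pi$ sends points to $p$ and intervals to $0$. In $d$ dimensions the sum telescopes to $\mathrm{id}+\pi_1\otimes\dots\otimes\pi_d$. Hence $h_pz=z\circ K_p$ satisfies
$$\delta h_pz+h_p\delta z=z\quad(\deg z\ge1),\qquad h_p\delta z=z+z(p)\quad(\deg z=0).\tag{2}$$

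Let $\tau$ be a cell whose first interval factor is the $i$-th. It can occur in $K_p\sigma$ only if $p$ agrees with $\tau$ in the first $i-1$ coordinates, and then for at most $M^i$ cells $\sigma$. So for uniformly random $p$ and $\deg z\ge1$,
$$\mathbb E\|h_pz\|\le M\|z\|.\tag{3}$$
If $\deg z=0$ and $\|z\|\le M^d/2$, adding a constant to $z$ cannot reduce its support size. In that case (2) and (3) give
$$\|z\|\le M\|\delta z\|.\tag{4}$$

**Step 2: label cochains.** Triangulate the complex in the standard way, taking as simplices the coordinatewise increasing chains of corners of a unit cube. For a set $I$ of $j+1$ labels and a $j$-cell $\sigma$, let $y_I(\sigma)$ be the parity of the number of $j$-simplices in $\sigma$ with label set $I$. Write $J\succ I$ if $J$ is $I$ plus one new label.

A $(j+1)$-simplex has an odd number of facets labeled $I$ exactly when its label set is some $J\succ I$. Facets interior to a cell are counted twice. Therefore
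$$\delta y_I=\sum_{J\succ I}y_J.\tag{5}$$

**Step 3: correction.** Set $z_I=y_I$ for $|I|=\kappa$. For $|I|=\kappa-1,\dots,1$ in turn, set
$$z_I=y_I+\sum_{J\succ I}h_Jz_J.$$
Here $h_J$ is an operator $h_p$, chosen separately for each $J$ so that
$$\|h_Jz_J\|\le3M\|z_J\|,\qquad\|h_J\delta z_J\|\le3M\|\delta z_J\|.$$
Such a choice exists by (3) and Markov's inequality.

For $|I|<\kappa$, equations (2) and (5) give
$$\delta z_I=\sum_{J\succ I}\big(y_J+z_J+h_J\delta z_J\big)=\sum_{J\succ I}h_J\delta z_J,$$
because $\sum_{J\succ I}(y_J+z_J)$ contains each term $h_{J'}z_{J'}$ twice. Thus $E_j=\sum_{|I|=j}\|\delta z_I\|$ satisfies $E_j\le3M(j+1)E_{j+1}$ for $j<\kappa$. A simplex with $\kappa+1$ labels lies in a rich cube, so (5) gives $E_\kappa=O(B)$. Hence
$$E_1=O(M^{\kappa-1}B).\tag{6}$$

**Step 4: counting.** Fix a label $X$, and let $F_j$ be the sum of $\|z_I\|$ over the sets $I\ni X$ of size $j$. Only $O(s)$ simplices have a vertex labeled $X$. So $F_\kappa=O(s)$ and $F_j\le O(s)+3MjF_{j+1}$. It follows that $\|z_{\{X\}}\|=O(M^{\kappa-1}s)$, which is at most $M^d/2$ if $c$ is small enough.

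In $\sum_Xz_{\{X\}}$ every correction term appears twice, so this sum is the constant $1$. By (4) and (6),
$$M^d\le\sum_X\|z_{\{X\}}\|\le ME_1=O(M^\kappa B).$$
Decreasing $c$ if necessary completes the proof. $\square$

### B.2. Proof of Theorem 4.1

**Upper bound.** Part (a) is trivial for $r=1$. Otherwise apply Theorem 3.1 to the grid of dimension $d'=\min\{d,g(r)\}$. Give each vertex of $\Gamma$ the labels of its projection to the first $d'$ coordinates. Adjacent vertices share a label, and each cluster has size $O(m^{d-d'})$.

**Lower bounds.** We use the following theorem of Füredi (1981). If pairwise intersecting sets of size at most $r$ carry nonnegative weights, and each element has load at most $1$, then the total weight is at most $r-1+1/r=\kappa/r$. Equivalently, for every probability distribution on such sets, some element is covered with probability at least $r/\kappa$.

Let $D$ have overlap at most $r$, and let $d\ge\kappa$. Put $T=d\kappa(\kappa+1)+1$ and $c_1=c(2T)^{-d}$. Fix $2\le\ell\le m$ large enough that $s=c_1\ell^{d-\kappa+1}\ge1$. Let $L(v)$ be given by Property 2.2 for the nodes of size at most $s$. Call a unit cube *cheap* if all edges between its corners cost at most $s$. The label sets at the corners of a cheap cube intersect pairwise.

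Take a box with $\ell$ points per side and refine it to spacing $1/T$. The fine grid has $M=T(\ell-1)+1\ge\ell$ points per side. Round the coordinates of a fine point $x$ independently and without bias to adjacent integers, obtaining a random vertex $v$. Define
$$f_X(x)=\Pr[X\in L(v)].$$
Then $1\le\sum_Xf_X(x)\le r$. Label $x$ by a node $X$ that maximizes $f_X(x)$. A point labeled $X$ is at distance less than $1$ from $V(X)$, so each label is used at most $(2T)^ds\le cM^{d-\kappa+1}$ times.

No fine cube inside a cheap cube is rich. Indeed, by Füredi's theorem, the label $X$ of each corner has $f_X\ge r/\kappa$ at that corner. Each $f_X$ varies by at most $d/T$ on a fine cube. If there were $\kappa+1$ distinct labels, then at any corner $x$ we would have
$$\sum_Xf_X(x)\ge(\kappa+1)\Big(\frac r\kappa-\frac dT\Big)>r,$$
a contradiction.

By Lemma B.1, the box contains $\Omega(\ell^{d-\kappa})$ unit cubes that are not cheap. Each edge lies in at most $2^d$ unit cubes, and $\Gamma$ contains $\lfloor m/\ell\rfloor^d$ disjoint boxes. Therefore
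$$\#\{uv\in E:\mathrm{cost}_D(u,v)>c_1\ell^{d-\kappa+1}\}=\Omega(n\ell^{-\kappa}).\tag{7}$$

Taking $\ell=m$ proves (c), and gives $H^D(\Gamma)=\Omega(n\,m^{d-2\kappa+1})$, which is the first claim of (b).

If $d=2\kappa-1$, write $H^D(\Gamma)=\int_0^\infty\#\{uv\in E:\mathrm{cost}_D(u,v)>t\}\,dt$. By (7), the interval from $c_1(\ell/2)^\kappa$ to $c_1\ell^\kappa$ contributes $\Omega(n)$. Summing over the powers of two $\ell\le m$ gives $\Omega(n\log n)$. $\square$

## C. Supplements to the distortion bound

### C.1. Overlap $d+1$ suffices

We adapt the shifts of Chan (1998). Let $b=d+2$. For $i\in\{0,\dots,d\}$, level $j\ge0$ of tree $i$ cuts each coordinate into half-open intervals at the values $b^j(i+(d+1)\mathbb Z)$. The levels are nested because $b\equiv1\pmod{d+1}$. Stop once $b^j\ge m$, and join the $d+1$ trees at their leaves and at a common root. The overlap is at most $d+1$.

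For $u\ne v$, take the least $j$ with $b^j\ge\mathrm{dist}(u,v)$. In each coordinate, at most one tree separates $u$ from $v$ at level $j$. So some tree keeps them in one cell, whose diameter is at most $(d+1)(d+2)\,\mathrm{dist}(u,v)$.

### C.2. Two standard tools

The first tool is a kernel bound for intersecting families. The second is the finite union theorem for asymptotic dimension (see Bell & Dranishnikov, 2008). All radii below are positive integers.

**Lemma C.1.** *Let $\mathcal P,\mathcal Q$ be finite families of sets of size at most $r$, such that every $P\in\mathcal P$ meets every $Q\in\mathcal Q$. Then some set of at most $r^{r+1}$ elements meets every $P\cap Q$.*

*Proof.* Order $\mathcal Q$. Given $P$, start with $T=\emptyset$. While some member of $\mathcal Q$ misses $T$, add to $T$ an element of $P$ from the first such member. There are at most $r$ steps with at most $r$ choices each. So at most $r^r$ sets $T$ arise over all $P$, and their union works. $\square$

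**Lemma C.2.** *Fix a set of colors.*

*(i) If $Y$ has an $(R,S)$-coloring and $Y'$ has an $(S+2R,S')$-coloring, then $Y\cup Y'$ has an $(R,S'+2S+2R)$-coloring.*

*(ii) For all $J,R$ and $\sigma:\mathbb N\to\mathbb N$ there are $R^*,S^*$ with the following property. Suppose a family of sets splits into $J$ classes, and sets in the same class are more than $R^*$ apart. Suppose each set has an $(R',\sigma(R'))$-coloring for all $R'\le R^*$. Then the union has an $(R,S^*)$-coloring.*

*Proof.* For (i), use the second coloring on $Y'$ and the first elsewhere. Along a monochromatic chain with steps at most $R$, consecutive points of $Y'$ are within $S+2R$. So the points of $Y'$ in an $R$-component are within $S'$ of each other, and every other point of it is within $S+R$ of one of them. A component that misses $Y'$ has diameter at most $S$.

For (ii), add the classes one at a time using (i). Take $R^*$ to be the largest radius requested in these $J$ steps. Within a class, the separation lets us color each set independently. $\square$

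### C.3. Overlap $d+1$ is necessary

Let $D$ have overlap at most $r$ and distortion at most an integer $C\ge1$. In set operations we write $X$ for $V(X)$. Call a node *$\Theta$-high* if it has no proper ancestor of diameter at most $\Theta$.

An *$(a,b)$-pair* consists of sets $A,B\subseteq V$ together with anti-chains $\mathcal A,\mathcal B$ of sizes $a,b$, such that:

- each node of $\mathcal A$ contains $A$ and misses $B$;
- each node of $\mathcal B$ contains $B$ and misses $A$.

The pair is $\Theta$-high if all these nodes are. Let $Z_\rho(A,B)$ be the set of grid points within distance $\rho$ of both $A$ and $B$.

Suppose the pair is $\Theta$-high, and a node $X$ of diameter at most $\Theta$ meets both $A$ and $B$. Then
$$X\text{ is incomparable with every }Y\in\mathcal A\cup\mathcal B.\tag{8}$$
Indeed, $X\le Y$ fails because $Y$ misses $A$ or $B$, and $Y<X$ fails because $Y$ is $\Theta$-high.

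**Lemma C.3.** *For $0\le a,b\le r$ and all $\rho,R$, there are $\Theta,S$, independent of $m$ and $D$, such that for every $\Theta$-high $(a,b)$-pair, $Z_\rho(A,B)$ has an $(R,S)$-coloring with $r-a$ colors.*

*Proof.* Write $Z=Z_\rho(A,B)$, and use downward induction on $a+b$.

If $a=r$ or $b=r$, take $\Theta=2C\rho$. A point of $Z$ would give $x\in A$ and $y\in B$ with a common ancestor of diameter at most $\Theta$. By (8), one of $x,y$ would have $r+1$ incomparable ancestors. So $Z$ is empty.

Now let $a,b<r$, and put $J=r^{r+1}(10C+2)^d$.

**Step 1: constants.** Combine the hypothesis for $(a,b+1)$ and $\rho$ with Lemma C.2(ii) at radius $R$. This gives $R_1^*,S_1^*$, and a threshold $\Theta_1$ that is valid for all radii up to $R_1^*$. Put $\hat R=S_1^*+2R$.

In the same way, the hypothesis for $(a+1,b)$ and $\rho+\hat R$, with Lemma C.2(ii) at radius $\hat R$, gives $R_2^*,S_2^*,\Theta_2$. Set
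$$\Lambda=\max\{R_1^*,R_2^*,\Theta_1,\Theta_2,\rho+\hat R\},\qquad\Theta=3C\Lambda.$$

**Step 2: few labels per box.** Take the labels $L(v)$ of Property 2.2 for the nodes of diameter at most $\Theta$. By maximality, every label is $\Theta$-high. For each $z\in Z$, choose $x_z\in A$ and $y_z\in B$ within distance $\rho$ of $z$. Say that a label *holds* $z$ if it contains both.

Tile the grid by boxes with $\Lambda$ points per side. If $z,z'\in Z$ lie in the same box $Q$, then $\mathrm{dist}(x_z,y_{z'})\le3\Lambda$, so $L(x_z)$ meets $L(y_{z'})$. Lemma C.1 gives a set $\mathcal K_Q$ of at most $r^{r+1}$ labels such that each point of $Z\cap Q$ is held by one of them. Discard the members that hold no such point.

**Step 3: boundaries.** For $X\in\mathcal K_Q$, define
$$U_{Q,X}=Z_\rho(A\setminus X,\,B\cap X),\qquad W_{Q,X}=Z_{\rho+\hat R}(A\cap X,\,B\setminus X).$$
By (8), the first comes from a $\Theta$-high $(a,b+1)$-pair, obtained by adding $X$ to $\mathcal B$. The second comes from a $\Theta$-high $(a+1,b)$-pair, obtained by adding $X$ to $\mathcal A$. Both sets lie within distance $5C\Lambda$ of $Q$.

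Classify $(Q,X)$ by the position of $Q$ in the tiling modulo $10C+2$, and by the index of $X$ in $\mathcal K_Q$. There are at most $J$ classes, and sets from distinct members of one class are more than $\Lambda$ apart. By Step 1:

- $U=\bigcup U_{Q,X}$ has an $(R,S_1^*)$-coloring with $r-a$ colors;
- $W=\bigcup W_{Q,X}$ has an $(\hat R,S_2^*)$-coloring with $r-a-1$ colors.

**Step 4: the rest.** Let $z,z'\in Z\setminus(U\cup W)$ be within distance $\hat R$, and let $X\in\bigcup_Q\mathcal K_Q$ hold $z$. If $y_{z'}\notin X$, then $x_z$ and $y_{z'}$ witness $z\in W$. So $y_{z'}\in X$. If now $x_{z'}\notin X$, then $z'\in U$. So $X$ holds $z'$ as well.

Give all of $Z\setminus(U\cup W)$ one new color. Each of its $\hat R$-components is held by a single label, and has diameter at most $\Theta+2\rho$. Together with the coloring of $W$, this is an $(\hat R,\max\{S_2^*,\Theta+2\rho\})$-coloring of $Z\setminus U$ with $r-a$ colors. Lemma C.2(i) with $Y=U$ completes the induction. $\square$

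Apply Lemma C.3 to the $(0,0)$-pair $A=B=V$, with $\rho=R=1$. The grid has a $(1,S)$-coloring with $r$ colors, where $S$ does not depend on $m$.

The Hex theorem (Gale, 1979) states that every coloring of $\{1,\dots,m\}^d$ with $d$ colors has a $1$-component that meets two opposite faces. So $r\le d$ forces $m\le S+1$. This proves Theorem 4.2. $\square$
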